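\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A necessary and sufficient condition for local linear convergence of the proximal Gauss-Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local convergence theorem for the proximal Gauss-Newton method under a majorant condition requires an injective derivative and a small residual. We replace both requirements by a condition on a function of two points that takes the penalty into account, and we give an explicit convergence ball. For twice continuously differentiable problems in Hilbert spaces, with any convex penalty, this condition is necessary and sufficient for uniform linear convergence that persists under small errors. If the derivative is injective with closed image, it also characterizes uniform linear convergence of the exact method. For twice epi-differentiable penalties, under a compactness assumption that is automatic in finite dimension, we find the exact rate. Strict complementarity is not assumed.
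\end{abstract}

\section{Introduction}

The subject of this paper is the {\it penalized nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \frac12\|F(x)\|^2+J(x).
\end{equation}
Here $\X$ and $\Y$ are Hilbert spaces, $F$ is a continuously differentiable map from an open set $\Omega\subseteq\X$ to $\Y$, and $J:\X\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Salzo and Villa \cite{SV} proposed to solve \eqref{eq:p} by the {\it proximal Gauss-Newton method}
\begin{equation}\label{eq:method}
x_{k+1}\in\argmin_{y\in\X}m_{x_k}(y),\qquad m_x(y):=\frac12\|F(x)+F'(x)(y-x)\|^2+J(y).
\end{equation}
When $F'(x_k)$ is injective with closed image, the minimizer is unique and equals $\operatorname{prox}_J^{H(x_k)}(x_k-F'(x_k)^\dagger F(x_k))$, where $H(x)=F'(x)^*F'(x)$; see \cite[Proposition 6]{SV}.

Bouza Allende and Gon\c calves \cite{AG} proved linear convergence on an explicit ball around a stationary point $x_*$. They assume that $F'(x_*)$ is injective with closed image, that $F'$ admits a majorant function $f$, and that
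\begin{equation}\label{eq:old}
[(1+\sqrt2)\kappa+1]\,c\,\beta\,D^+f'(0)<1,
\end{equation}
where $c=\|F(x_*)\|$, $\beta=\|F'(x_*)^\dagger\|$ and $\kappa=\beta\|F'(x_*)\|$. These hypotheses exclude underdetermined problems and large residuals, even when the penalty makes the method converge.

Our purpose is to replace them by a condition that is also necessary. Let $M(u)=m_{x_*}(x_*+u)-m_{x_*}(x_*)$ and, for a selfadjoint operator $S$, let
\begin{equation}\label{eq:Psi}
\Psi(u,w):=M(u)+M(w)+\ip{Su}{w}.
\end{equation}
The principal choice of $S$ is the Hessian of $\ip{F(x_*)}{F(\cdot)}$ at $x_*$, which is the second order term discarded by the method. The condition is that $M$ grows quadratically, and that the origin is a local minimizer of $\Psi$ at which $\partial\Psi$ is strongly metrically subregular. We prove three results.
\begin{itemize}
\item Under this condition and a majorant condition, the method converges linearly on an explicit ball (Theorem~\ref{th:main}). Neither injectivity nor a closed image is needed. The choice $S=0$ contains the main theorem of \cite{AG}.
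\item When $S$ is the Hessian, the condition is equivalent to uniform linear convergence with a tolerance for small errors. If $F'(x_*)$ is injective with closed image, it is equivalent to uniform linear convergence of \eqref{eq:method} itself (Theorem~\ref{th:iff}). No further assumption is made on $J$.
\item When $J$ is twice epi-differentiable and $S$ is compact, the exact rate is the supremum of the bilinear form $-\ip{Su}{w}$ over an explicit set (Theorem~\ref{th:rate}).
\end{itemize}

The analysis in \cite{AG} builds on \cite{SV,FGO}. It was refined by Argyros and Magre\~n\'an \cite{AM} and adapted to approximate projections by Gon\c calves and Menezes \cite{GM}. These works give sufficient conditions, and they keep injectivity and a bound on the residual. Drusvyatskiy and Lewis \cite{DL} derive linear convergence from an error bound, but for a method with an added proximal term that enforces descent. For $J=0$ in finite dimension, the exact rate is a spectral radius, by Ostrowski's theory \cite{OR}. The closest result to ours is due to Messerer, Baumg\"artner and Diehl \cite{MBD}. For smooth constrained problems in finite dimension, with independent active constraints and strict complementarity, they express the rate by a two-sided matrix inequality. In our setting the iteration map need not be differentiable or even single valued, and the analogous two-sided inequality does not imply convergence (Remark~\ref{rm:ex}).

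Several ingredients come from elsewhere. Energies of the form \eqref{eq:Psi} are familiar in symmetric neural iterations \cite{MW}. The relation between subregularity and quadratic growth is studied in \cite{ArG,DMN}. Our bound \eqref{eq:g} with $S=0$ is of the kind used in \cite[Section 10.2]{DS}. The monotone ratios in the proof of Theorem~\ref{th:rate} are those of the nonlinear power method \cite{Boyd}.

Notation is fixed below. Section~\ref{sec:pre} introduces the conditions on $\Psi$ and their basic consequences. The three theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:special} treats Lipschitz and Smale conditions and polyhedral penalties.

\subsection{Notation and auxiliary results}

A complex space is regarded as a real one, with the real part of its inner product. Open and closed balls are written $B(a,r)$ and $B[a,r]$, and $t_+=\max\{t,0\}$. Throughout, $x_*\in\Omega$ is stationary for \eqref{eq:p}, and
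\[
A:=F'(x_*),\qquad v_*:=-A^*F(x_*)\in\partial J(x_*),\qquad c:=\|F(x_*)\|,\qquad \sigma(x):=\|x-x_*\|.
\]
We put
\[
J_*(u):=J(x_*+u)-J(x_*)-\ip{v_*}{u},\qquad\text{so that}\qquad M(u)=\tfrac12\|Au\|^2+J_*(u).
\]
Both functions are convex, lower semicontinuous and nonnegative, and they vanish at $0$. In particular,
\begin{equation}\label{eq:radial}
0\le M(w)\le\ip{\zeta}{w}\qquad\text{for }\zeta\in\partial M(w).
\end{equation}
The letter $S$ always denotes a bounded selfadjoint operator on $\X$.

\begin{proposition}\label{pr:elem}
If $0\le\varepsilon<\gamma$ and $a,b\ge0$, then $(\gamma b-\varepsilon a)_+^2\ge(\gamma-\varepsilon)(\gamma b^2-\varepsilon a^2)$.
\end{proposition}
\begin{proof}
If $\gamma b\le\varepsilon a$, then $b\le a$ and the right side is nonpositive. Otherwise the left side minus the right side equals $\gamma\varepsilon(a-b)^2$.
\end{proof}

\section{Preliminary}\label{sec:pre}

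\subsection{The proximal Gauss-Newton method}

Let $\eta\ge0$. We call $y$ an {\it $\eta$-step} from $x\in\Omega$ if $\partial m_x(y)$ contains a vector of norm at most $\eta\sigma(x)$. An {\it $\eta$-sequence} is a sequence in which each term is an $\eta$-step from the preceding one. The $0$-sequences are those generated by \eqref{eq:method}, and they are $\eta$-sequences for every $\eta$.

For $\theta\in(0,1]$, we say that {\it property $P(\eta,\theta)$ holds} if there are $r,C>0$ such that, for every finite $\eta$-sequence $x_0,\dots,x_k$ with $x_0\in B(x_*,r)$, the point $x_k$ lies in $\Omega$, the function $m_{x_k}$ has a minimizer, and
\[
\|x_k-x_*\|\le C\theta^k\|x_0-x_*\|.
\]
For $\theta<1$, this says that the method is well defined and converges linearly, uniformly in the starting point and in the choice of steps.

For $x=x_*+u\in\Omega$, write $T=F'(x)$ and $E=F(x_*)-F(x)+Tu$. Since $F(x)+T(w-u)=F(x_*)-E+Tw$, we have
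\begin{equation}\label{eq:model}
m_x(x_*+w)-m_x(x_*)=\tfrac12\|Tw\|^2+J_*(w)-\ip{E}{Tw}+\ip{(T-A)^*F(x_*)}{w}.
\end{equation}
Therefore
\begin{equation}\label{eq:sub}
\partial m_x(x_*+w)=\partial M(w)+Su+\mathcal R(u,w),
\end{equation}
where
\[
\mathcal R(u,w):=[(T-A)^*F(x_*)-Su]-T^*E+(T^*T-A^*A)w.
\]

\subsection{The two-point function}

Given $\beta,\gamma,\delta>0$, consider the following conditions, required for all $u,w\in B[0,\delta]$:
\begin{itemize}
\item[{\bf a1)}] $\|u\|^2\le\beta^2\big(\|Au\|^2+J_*(u)\big)$;
\item[{\bf a2)}] $\Psi(u,w)\ge0$;
\item[{\bf a3)}] $\gamma\max\{\|u\|,\|w\|\}\le\beta^2\max\{\|\xi+Sw\|,\|\zeta+Su\|\}$ for all $\xi\in\partial M(u)$ and $\zeta\in\partial M(w)$.
\end{itemize}
They express, in this order, quadratic growth of $M$, local minimality of the origin for $\Psi$, and strong metric subregularity of $\partial\Psi$ there. If $A$ is injective with closed image, then {\bf a1} holds with $\beta=\|A^\dagger\|$. We set
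\[
\kappa:=\beta\|A\|,\qquad s:=\beta^2\|S\|.
\]
Replacing $(F,J,S,\eta)$ by $(\beta F,\beta^2J,\beta^2S,\beta^2\eta)$ multiplies $m_x$, $M$ and $\Psi$ by $\beta^2$ and preserves the $\eta$-sequences. So, whenever {\bf a1} holds, we may assume in proofs that $\beta=1$.

The first lemma takes over the role of the Moore-Penrose inverse.

\begin{lemma}\label{lm:loc}
Assume {\bf a1} with $\beta=1$. Let $T:\X\to\Y$ be linear with $\|T-A\|\le\omega<1$, and let $y\in\Y$ and $p\in\X$ satisfy
\[
\phi:=\frac{\|y\|}{1-\omega}+\frac{\|p\|}{(1-\omega)^2}<\delta.
\]
Then $h(w)=\frac12\|Tw\|^2+J_*(w)-\ip{y}{Tw}+\ip{p}{w}$ has a minimizer on $\X$, and all its minimizers lie in $B[0,\phi]$. In particular, if $\|\zeta\|<\delta$, then the inclusion $\zeta\in\partial M(w)$ has a solution, and every solution satisfies $\|w\|\le\|\zeta\|$.
\end{lemma}
\begin{proof}
By weak compactness, $h$ has a minimizer on $B[0,\delta]$. Let $w$ be any such minimizer, and put $N=(\|Tw\|^2+J_*(w))^{1/2}<\infty$. For $\tau\in(0,1)$ we have $h(w)\le h((1-\tau)w)$ and $J_*((1-\tau)w)\le(1-\tau)J_*(w)$. Combining these, dividing by $\tau$ and letting $\tau\downarrow0$ gives
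\[
N^2\le\ip{y}{Tw}-\ip{p}{w}\le\|y\|N+\|p\|\|w\|.
\]
By {\bf a1} and the triangle inequality in $\Y\times\R$, $\|w\|\le N+\omega\|w\|$. Hence $N\le\|y\|+\|p\|/(1-\omega)$ and $\|w\|\le\phi$.

Thus $w$ is interior to the ball and, by convexity, minimizes $h$ on $\X$. The set of global minimizers is convex and meets $B[0,\delta]$ only within $B[0,\phi]$, so it is contained in $B[0,\phi]$. For the last assertion take $T=A$, $\omega=0$, $y=0$ and $p=-\zeta$.
\end{proof}

Next we build a Lyapunov function from $\Psi$. For numbers $\ell\ge s$ and $0\le\varepsilon<\gamma$, put
\begin{equation}\label{eq:const}
\lambda:=\gamma(\gamma-\varepsilon),\qquad \mu:=(\gamma-\varepsilon)^2-s\varepsilon(s+\ell),\qquad K:=s(s+\varepsilon)\ell+\lambda\ell^2.
\end{equation}
For $u\in B[0,\delta]$ with $M(u)<\infty$, define
\[
W(u):=\inf_{\|w\|\le\delta}\Psi(u,w),\qquad V(u):=sW(u)+\lambda\|u\|^2.
\]

\begin{lemma}\label{lm:lyap}
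Assume {\bf a1}--{\bf a3} with $\beta=1$. Let $u,w,p\in\X$ satisfy $(1+\ell)\|u\|\le\delta$ and
\begin{equation}\label{eq:step}
\|w\|\le\ell\|u\|,\qquad -Su+p\in\partial M(w),\qquad \|p\|\le\varepsilon\|u\|.
\end{equation}
Then $M(w)<\infty$ and $\lambda\|w\|^2\le V(w)\le K\|u\|^2$. If also $M(u)<\infty$, then
\[
V(w)\le V(u)-\mu\|u\|^2.
\]
\end{lemma}
\begin{proof}
Write $a=\|u\|$ and $b=\|w\|$. The first assertion follows from {\bf a2} and \eqref{eq:radial}, because
\[
0\le W(w)\le\Psi(w,0)=M(w)\le\ip{-Su+p}{w}\le(s+\varepsilon)\ell a^2.
\]

Let $M(u)<\infty$. Since $sa<\delta$, Lemma~\ref{lm:loc} gives a minimizer $\bar w$ of $\Psi(u,\cdot)$ with $\|\bar w\|\le sa$. The vector $p$ is a subgradient of $\Psi(u,\cdot)$ at $w$, so
\begin{equation}\label{eq:up}
\Psi(u,w)\le\Psi(u,\bar w)+\ip{p}{w-\bar w}\le W(u)+\varepsilon(s+\ell)a^2.
\end{equation}
We claim that
\begin{equation}\label{eq:down}
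sW(w)+(\gamma b-\varepsilon a)_+^2\le s\Psi(u,w).
\end{equation}
If $s=0$, then {\bf a3} at the pair $(0,w)$ gives $\gamma b\le\|p\|\le\varepsilon a$, which proves the claim. If $s>0$, let $z$ minimize $\Psi(w,\cdot)+\frac s2\|\cdot-u\|^2$ on $\X$. Then
\[
\xi:=s(u-z)-Sw\in\partial M(z).
\]
From $\ip{\xi}{z}\ge0$ we get $\|z\|\le a+b\le\delta$. As $s(u-z)$ is a subgradient of $\Psi(w,\cdot)$ at $z$ and $\Psi$ is symmetric,
\[
\Psi(u,w)\ge\Psi(w,z)+s\|u-z\|^2\ge W(w)+s\|u-z\|^2.
\]
Condition {\bf a3} at the pair $(z,w)$, with subgradients $\xi$ and $-Su+p$, gives
\[
\gamma b\le\max\{s\|u-z\|,\|p+S(z-u)\|\}\le\varepsilon a+s\|u-z\|.
\]
The last two displays prove \eqref{eq:down}. Finally, \eqref{eq:up}, \eqref{eq:down} and Proposition~\ref{pr:elem} yield
\[
sW(w)+\lambda b^2\le sW(u)+[\varepsilon(\gamma-\varepsilon)+s\varepsilon(s+\ell)]a^2=V(u)-\mu a^2. \qedhere
\]
\end{proof}

\subsection{Second epi-derivatives}

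The penalty $J$ is {\it twice epi-differentiable} at $x_*$ for $v_*$, in the sense of Mosco, if there is a function $d^2J:\X\to[0,+\infty]$ such that the following holds for every $t_j\to0^+$ and every $u\in\X$:
\[
\liminf_j\ 2J_*(t_ju^j)/t_j^2\ge d^2J(u)\quad\text{whenever } u^j\rightharpoonup u,
\]
and these quotients converge to $d^2J(u)$ along some strongly convergent sequence $u^j\to u$, called a recovery sequence. See \cite{Do,RW}. In this case we define
\begin{equation}\label{eq:q}
Q(u):=\|Au\|^2+d^2J(u),\qquad q:=\sup\{-\ip{Su}{w}:\ Q(u)\le1,\ Q(w)\le1\}.
\end{equation}
Since $\|A\cdot\|^2$ is continuous and weakly lower semicontinuous, the two limit properties also hold with $(M,Q)$ in place of $(J_*,d^2J)$. The definition gives $Q(0)=0$ and $Q(\tau u)=\tau^2Q(u)$ for $\tau>0$. Under {\bf a1}, a recovery sequence shows that $\|u\|^2\le\beta^2Q(u)$, so $0\le q\le s$. The normalization $\beta=1$ does not change $q$.

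\section{Local analysis for the proximal Gauss-Newton method}\label{sec:main}

We state the three theorems first. We then study the majorant functions, relate them to $F$, and give the proofs.

\begin{theorem}\label{th:main}
Let $\eta\ge0$, $0<\delta\le R$ and $B(x_*,\delta)\subset\Omega$, and assume {\bf a1}--{\bf a3}. Suppose that a continuously differentiable $f:[0,R)\to\R$ and a nondecreasing $g:[0,R)\to[0,\infty)$ satisfy
\begin{align}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|&\le f'(\sigma(x))-f'(\tau\sigma(x)),\label{eq:f}\\
\beta^2\big(\|(F'(x)-A)^*F(x_*)-S(x-x_*)\|+\eta\sigma(x)\big)&\le g(\sigma(x))\,\sigma(x)\label{eq:g}
\end{align}
for $x\in B(x_*,\delta)$ and $\tau\in[0,1]$, together with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $g_0+\sqrt{sg_0(2s+g_0)}<\gamma$, where $g_0:=\lim_{t\downarrow0}g(t)$.
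\end{itemize}
Let $\nu:=\sup\{t\in[0,R):f'(t)<0\}$. For $0<t<\min\{\nu,\delta\}$ define
\begin{gather*}
\omega(t):=f'(t)+1,\qquad e(t):=f'(t)-\frac{f(t)}t,\qquad
\ell(t):=\frac{e(t)}{1-\omega(t)}+\frac{s+g(t)}{(1-\omega(t))^2},\\
\varepsilon(t):=g(t)+(\kappa+\omega(t))e(t)+\omega(t)(2\kappa+\omega(t))\ell(t),
\end{gather*}
and let $\lambda,\mu,K$ be given by \eqref{eq:const} with $\ell=\ell(t)$ and $\varepsilon=\varepsilon(t)$. Call $t$ admissible, with constants $\theta$ and $C$, in either of the following cases:
\begin{itemize}
\item[{\bf I)}] $\ell(t)<1$, with $\theta:=\ell(t)$ and $C:=1$;
\item[{\bf II)}] $\varepsilon(t)<\gamma$, $\mu>0$ and $(1+\ell(t))t\le\delta$, with
\[
\theta:=\sqrt{K/(K+\mu)},\qquad C:=\max\big\{1,\sqrt{(K+\mu)/\lambda}\big\}.
\]
\end{itemize}
Then every sufficiently small $t>0$ satisfies {\bf II}, and for every admissible $t$ property $P(\eta,\theta)$ holds with constants $C$ and $r=t/C$. In particular, for $x_0\in B(x_*,r)$ the method \eqref{eq:method} is well defined, stays in $B(x_*,t)$, and converges to $x_*$ with
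\begin{equation}\label{eq:est}
\|x_k-x_*\|\le C\theta^k\|x_0-x_*\|,\qquad k=0,1,\dots.
\end{equation}
Moreover, $\sigma(x_{k+1})\le\ell(\sigma(x_k))\,\sigma(x_k)$ whenever $x_k\ne x_*$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains the main theorem of \cite{AG}, with no extra smoothness. Under the hypotheses of that theorem, take $\beta=\|A^\dagger\|$, $S=0$, $\eta=0$ and $g(t)=c\beta\omega(t)/t$ for $t>0$. Conditions {\bf a1}--{\bf a3} hold with $\gamma=1$, because $\|u\|^2\le\beta^2\|Au\|^2\le\beta^2\ip{\xi}{u}$ for $\xi\in\partial M(u)$. Condition {\bf h3} follows from \eqref{eq:old}. Since $\kappa\ge1$,
\[
\ell(t)=\frac{(1-\omega)te+c\beta\omega}{t(1-\omega)^2}<\frac{(\omega+\kappa)[te+(1+\sqrt2)c\beta\omega]+c\beta\omega}{t(1-\omega)^2},
\]
where $\omega=\omega(t)$ and $e=e(t)$. The right side is the one-step factor that determines the radius and the error bound in \cite{AG}. So every $t$ below that radius falls under case {\bf I}, with a smaller factor. The main content of Theorem~\ref{th:main} is case {\bf II}, in which $s$ may be arbitrarily large and single steps may increase the error.
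\end{remark}

For the other two theorems, $S$ is fixed by the following smoothness assumption.
\begin{itemize}
\item[{\bf a0)}] The map $x\mapsto F'(x)^*F(x_*)$ has the Fr\'echet derivative $S$ at $x_*$. Also, for some $L>0$, all $x$ near $x_*$ and all $\tau\in[0,1]$,
\[
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le L(1-\tau)\sigma(x).
\]
\end{itemize}
Such an $S$ is the Hessian of $\ip{F(x_*)}{F(\cdot)}$ at $x_*$, hence selfadjoint. The inequality follows from \eqref{eq:f} and {\bf h2}. Every twice continuously differentiable $F$ satisfies {\bf a0}.

\begin{theorem}\label{th:iff}
Under {\bf a0}, the following statements are equivalent:
\begin{itemize}
\item[{\bf i)}] conditions {\bf a1}--{\bf a3} hold for some $\beta,\gamma,\delta>0$;
\item[{\bf ii)}] $P(\eta,\theta)$ holds for some $\eta>0$ and $\theta\in(0,1)$.
\end{itemize}
If $M$ is strongly convex, as happens when $A$ is injective with closed image or $J$ is strongly convex, they are also equivalent to
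\begin{itemize}
\item[{\bf iii)}] $P(0,\theta)$ holds for some $\theta\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Some extra assumption is needed for {\bf iii}. If $F$ is constant and $J(x)=x^4$ on $\R$, the exact method reaches $0$ in one step, although {\bf a1} fails.
\end{remark}

\begin{theorem}\label{th:rate}
Assume {\bf a0} and {\bf a1}. Let $S$ be compact, let $J$ be twice epi-differentiable at $x_*$ for $v_*$, and let $q$ be given by \eqref{eq:q}.
\begin{itemize}
\item[{\bf i)}] If $q<\theta<1$, then $P(\eta,\theta)$ holds for some $\eta>0$.
\item[{\bf ii)}] If $P(0,\theta)$ holds, then $\theta\ge q$.
\end{itemize}
Hence the method converges uniformly linearly near $x_*$ if and only if $q<1$, and then $q$ is the infimum of the valid rates $\theta$.
\end{theorem}

\begin{remark}\label{rm:quad}
Suppose that $Q$ is a quadratic form on a subspace and $+\infty$ elsewhere. By polarization, $q$ is then the least nonnegative number with $|\ip{Su}{u}|\le qQ(u)$ on that subspace. This is the form of the classical criterion for $J=0$ and of the criterion in \cite{MBD}.
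\end{remark}

\subsection{The majorant functions}

\begin{proposition}\label{pr:maj}
Under {\bf h1} and {\bf h2}, we have $\nu>0$. On $(0,\min\{\nu,\delta\})$ the functions $\omega,e,\ell,\varepsilon$ are positive and nondecreasing, with $\omega<1$ and $\ell\ge s$. As $t\downarrow0$, $\ell(t)\to s+g_0$ and $\varepsilon(t)\to g_0$. If {\bf h3} also holds, every sufficiently small $t>0$ satisfies {\bf II}.
\end{proposition}
\begin{proof}
The assertions on $\nu$ and $\omega$ follow directly from {\bf h1} and {\bf h2}. We have
\[
e(t)=\int_0^1[f'(t)-f'(\tau t)]\,d\tau,
\]
so $0<e\le\omega$. The integrand is nondecreasing in $t$ because $f'$ is convex and increasing. Thus $e$, $\ell$ and $\varepsilon$ are nondecreasing, and their limits follow from $\omega(t)\to0$. Finally, $\mu$ tends to $(\gamma-g_0)^2-sg_0(2s+g_0)$. By {\bf h3}, this number is positive and $g_0<\gamma$.
\end{proof}

\subsection{Relationship of the majorant functions with the nonlinear function $F$}

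\begin{lemma}\label{lm:step}
Assume {\bf a1} with $\beta=1$, \eqref{eq:f}, \eqref{eq:g}, {\bf h1} and {\bf h2}. Let $0<t<\min\{\nu,\delta\}$ with $\ell(t)t<\delta$, and let $x=x_*+u$ with $\|u\|\le t$. Then $m_x$ has a minimizer. For every $\eta$-step $x_*+w$ from $x$, there is $p$ such that \eqref{eq:step} holds with $\ell=\ell(t)$ and $\varepsilon=\varepsilon(t)$.
\end{lemma}
\begin{proof}
We use the notation of \eqref{eq:model} and evaluate $\omega,e,g,\ell$ at $t$. Since $E=\int_0^1[T-F'(x_*+\tau u)]u\,d\tau$, inequality \eqref{eq:f} and Proposition~\ref{pr:maj} give
\[
\|T-A\|\le\omega,\qquad\|E\|\le e\|u\|,\qquad\|T\|\le\kappa+\omega,\qquad\|T^*T-A^*A\|\le\omega(2\kappa+\omega).
\]
Let $\|v\|\le\eta\|u\|$. By \eqref{eq:model}, the inclusion $v\in\partial m_x(x_*+w)$ says that $w$ minimizes the function $h$ of Lemma~\ref{lm:loc} built from $T$, $E$ and $(T-A)^*F(x_*)-v$. By \eqref{eq:g}, the last vector has norm at most $(s+g)\|u\|$. Hence $\phi\le\ell\|u\|<\delta$, and the lemma gives $\|w\|\le\ell\|u\|$. With $v=0$ it also gives a minimizer of $m_x$.

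By \eqref{eq:sub}, the vector $p:=v-\mathcal R(u,w)$ satisfies $-Su+p\in\partial M(w)$. Moreover,
\[
\|p\|\le\big[g+(\kappa+\omega)e+\omega(2\kappa+\omega)\ell\big]\|u\|=\varepsilon(t)\|u\|. \qedhere
\]
\end{proof}

Assumption {\bf a0} has two consequences. First, it gives $\|T-A\|\le L\|u\|$ and $\|E\|\le L\|u\|^2/2$ for small $u$, so
\begin{equation}\label{eq:rem}
\|\mathcal R(u,w)\|\le o(1)\|u\|\qquad\text{as }(u,w)\to(0,0).
\end{equation}
Second, if $\beta=1$ and $R=\delta$ is small enough, then \eqref{eq:f}, \eqref{eq:g}, {\bf h1} and {\bf h2} hold with
\begin{equation}\label{eq:fg}
f(t)=\frac L2t^2-t,\qquad g(t)=\eta+\sup_{0<\|u\|\le t}\frac{\|(F'(x_*+u)-A)^*F(x_*)-Su\|}{\|u\|},
\end{equation}
where $g(0)=g_0=\eta$. Decreasing $\delta$ preserves {\bf a1}--{\bf a3}.

\begin{lemma}\label{lm:restart}
Assume {\bf a0} and {\bf a1} with $\beta=1$. Fix $n\ge1$ and put $\Lambda=s+2$. Consider $\eta$-sequences $x_k=x_*+u_k$, $0\le k\le n$, with $u_0\neq0$, and let $(\eta,u_0)\to(0,0)$. Such sequences exist for all small $u_0$, and, uniformly over them,
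\begin{equation}\label{eq:asym}
\|u_{k+1}\|\le\Lambda\|u_k\|,\qquad -Su_k+p_k\in\partial M(u_{k+1}),\qquad\|p_k\|=o(\|u_0\|)
\end{equation}
for $0\le k<n$. If $\theta\in(0,1)$ and $\limsup\|u_n\|/\|u_0\|<\theta^n$, then $P(\eta,\theta)$ holds for some $\eta>0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:step} with \eqref{eq:fg} and $\eta=1$, noting that $\ell(t)\to s+1<\Lambda$. For $x$ near $x_*$, the model $m_x$ has a minimizer, and every $\eta$-step $y$ with $\eta\le1$ satisfies $\sigma(y)\le\Lambda\sigma(x)$. Together with \eqref{eq:sub} and \eqref{eq:rem}, this proves existence and \eqref{eq:asym}.

Under the last hypothesis, there are small $\eta,r>0$ such that $\|u_n\|\le\theta^n\|u_0\|$ for all $\eta$-sequences starting in $B(x_*,r)$. Apply this to successive blocks of $n$ steps. For $k=jn+i$ with $0\le i<n$, we get
\[
\|u_k\|\le\Lambda^i\theta^{jn}\|u_0\|\le(\Lambda/\theta)^n\theta^k\|u_0\|.
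\]
For small $r$, all iterates therefore stay where the models have minimizers.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
We normalize $\beta=1$. Small values of $t$ satisfy {\bf II} by Proposition~\ref{pr:maj}. Fix an admissible $t$. In both cases $\ell(t)t<\delta$, so Lemma~\ref{lm:step} applies on $B[x_*,t]$. Let $x_k=x_*+u_k$ be an $\eta$-sequence with $\|u_0\|<t/C$.

In case {\bf I}, \eqref{eq:est} follows from that lemma by induction.

In case {\bf II}, suppose that $\|u_j\|\le C\theta^j\|u_0\|$ for $0\le j\le k$, which is true for $k=0$. Then $\|u_j\|<t$, so Lemmas~\ref{lm:step} and \ref{lm:lyap} apply to each pair $(u_j,u_{j+1})$ with $j\le k$. They give $V(u_1)\le K\|u_0\|^2$ and, for $1\le j\le k$,
\[
V(u_{j+1})\le V(u_j)-\mu\|u_j\|^2\le V(u_j)-\frac\mu K V(u_{j+1}).
\]
Thus $V(u_{j+1})\le\theta^2V(u_j)$, and
\[
\lambda\|u_{k+1}\|^2\le V(u_{k+1})\le K\theta^{2k}\|u_0\|^2=(K+\mu)\theta^{2k+2}\|u_0\|^2.
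\]
This completes the induction.

In both cases the iterates lie in $B(x_*,t)$, where the models have minimizers. The one-step estimate is Lemma~\ref{lm:step} with $\sigma(x_k)$ in place of $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:iff}}

\begin{proof}
{\bf i} $\Rightarrow$ {\bf ii}. Normalize $\beta=1$ and use \eqref{eq:fg}. Since $g_0=\eta$, condition {\bf h3} holds for small $\eta>0$, and Theorem~\ref{th:main} applies.

\medskip
{\bf ii} $\Rightarrow$ {\bf i}. Let $r,C$ be the constants in $P(\eta,\theta)$. By \eqref{eq:sub} and \eqref{eq:rem}, there is $\rho\in(0,r)$ with the following property:
\begin{itemize}
\item[$(*)$] if $u,w\in B[0,\rho]$, $\zeta\in\partial M(w)$ and $\|\zeta+Su\|\le\eta\|u\|/2$, then $x_*+w$ is an $\eta$-step from $x_*+u$.
\end{itemize}
Put $C_1=4C/\eta$. We first show that
\begin{equation}\label{eq:calm}
\|w\|\le C_1\|\zeta\|\qquad\text{if }\ \zeta\in\partial M(w),\quad\|w\|\le\rho,\quad\|\zeta\|\le\eta\rho/4.
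\end{equation}
If $\|Sz\|\le\eta/4$ for some unit vector $z$, take $u=4\|\zeta\|z/\eta$. Otherwise the selfadjoint operator $S$ is invertible with $\|S^{-1}\|\le4/\eta$, and we take $u=-S^{-1}\zeta$. In both cases $\|u\|\le4\|\zeta\|/\eta\le\rho$ and $\|\zeta+Su\|\le\eta\|u\|/2$. Now $(*)$ and $P(\eta,\theta)$ give $\|w\|\le C\|u\|$, which proves \eqref{eq:calm}.

{\it Condition} {\bf a1}. Given a small $u$, let $w$ minimize $M+\frac12\|\cdot-u\|^2$, so that $\zeta=u-w\in\partial M(w)$. By \eqref{eq:radial}, $\|w\|^2+\|\zeta\|^2\le\|u\|^2$. Hence \eqref{eq:calm} applies and gives $\|u\|\le(1+C_1)\|\zeta\|$. Also,
\[
\|Au\|^2+J_*(u)\ge M(u)\ge M(w)+\ip{\zeta}{u-w}\ge\|\zeta\|^2.
\]
So {\bf a1} holds with $\beta=1+C_1$.

{\it Condition} {\bf a2}. Given a small $u_0$, choose successively a minimizer $u_{k+1}$ of $M+\ip{Su_k}{\cdot}$. We check by induction that this is possible and that $\{x_*+u_k\}$ is an $\eta$-sequence. If this holds up to index $k$, then $\|u_k\|\le C\|u_0\|$. By Lemma~\ref{lm:loc}, after scaling, $u_{k+1}$ exists and $\|u_{k+1}\|\le sC\|u_0\|$. For $\|u_0\|$ below a threshold independent of $k$, property $(*)$ then applies with $\zeta=-Su_k$.

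It follows that $u_k\to0$. By the symmetry of $\Psi$, for every $w$,
\[
\Psi(u_0,w)\ge\Psi(u_0,u_1)\ge\Psi(u_1,u_2)\ge\dots\ge\Psi(u_k,u_{k+1})\ge\ip{Su_k}{u_{k+1}}\to0.
\]

{\it Condition} {\bf a3}. Put $C_2=\max\{1,2C_1\|S\|\}$ and $\gamma'=\min\{1/(2C_1),\eta/(2C_2)\}$. Suppose that small vectors $u,w$, with $\|u\|\le\|w\|$, have subgradients $\xi\in\partial M(u)$ and $\zeta\in\partial M(w)$ such that
\[
\max\{\|\xi+Sw\|,\|\zeta+Su\|\}<\gamma'\|w\|.
\]
Then $w\ne0$ and $\zeta$ is small. By \eqref{eq:calm}, $\|w\|\le C_1\|S\|\|u\|+\|w\|/2$, so $\|w\|\le C_2\|u\|$. The displayed maximum is therefore at most $\eta\|u\|/2\le\eta\|w\|/2$. By $(*)$, alternating between $x_*+u$ and $x_*+w$ gives an $\eta$-sequence. It does not converge to $x_*$, a contradiction. By symmetry in $u$ and $w$, {\bf a3} holds with $\gamma=\beta^2\gamma'$.

\medskip
{\bf ii} $\Rightarrow$ {\bf iii} is immediate. For the converse, let $M$ be strongly convex. Then {\bf a1} holds. We normalize $\beta=1$ and let $\alpha>0$ be the modulus of strong convexity. Given $P(0,\theta)$ with constant $C$, take $\theta'\in(\theta,1)$ and $n\ge1$ with $C\theta^n<(\theta')^n$. Compare an $\eta$-sequence $x_*+u_k$ with a $0$-sequence $x_*+u_k'$ that has the same starting point. Strong monotonicity of $\partial M$ and \eqref{eq:asym} give, as $(\eta,u_0)\to(0,0)$,
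\[
\alpha\|u_{k+1}-u'_{k+1}\|\le s\|u_k-u'_k\|+o(\|u_0\|),\qquad0\le k<n.
\]
Hence $\|u_n-u_n'\|=o(\|u_0\|)$ and $\limsup\|u_n\|/\|u_0\|\le C\theta^n<(\theta')^n$. Lemma~\ref{lm:restart} yields {\bf ii}.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

\begin{proof}
Normalize $\beta=1$, so that $\|z\|^2\le Q(z)$ for all $z$. We first describe the limits of rescaled sequences.

Fix $n\ge3$. Consider $\eta_j$-sequences $x_0^j,\dots,x_n^j$ with $\eta_j\to0$ and $t_j:=\sigma(x_0^j)\to0^+$. Set
\[
z_k^j=(x_k^j-x_*)/t_j,\qquad M_j(z)=M(t_jz)/t_j^2.
\]
By \eqref{eq:asym}, the $z_k^j$ are bounded. Passing to a subsequence, $z_k^j\rightharpoonup z_k$ for each $k$. By \eqref{eq:asym} and the compactness of $S$, for $k<n$ there are $\zeta_k^j\in\partial M_j(z_{k+1}^j)$ with $\zeta_k^j\to-Sz_k$ strongly. Lemma~\ref{lm:loc} gives $\|z_{k+1}^j\|\le\|\zeta_k^j\|$ for large $j$, so
\begin{equation}\label{eq:strong}
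\limsup_j\|z_n^j\|\le s\|z_{n-1}\|.
\end{equation}

Given $z\in\X$, take a recovery sequence $y^j\to z$ and pass to the limit in
\[
M_j(y^j)\ge M_j(z_{k+1}^j)+\ip{\zeta_k^j}{y^j-z_{k+1}^j}.
\]
This shows that $z_{k+1}$ minimizes $\frac12Q+\ip{Sz_k}{\cdot}$. In particular, $b_k:=Q(z_k)^{1/2}$ is finite for $k\ge1$. Comparing $z_{k+1}$ with its positive multiples gives
\begin{equation}\label{eq:b1}
b_{k+1}^2=-\ip{Sz_k}{z_{k+1}},
\end{equation}
so the minimum value is $-b_{k+1}^2/2$. If $Q(z)\le1$ and $\tau:=-\ip{Sz_k}{z}>0$, the value at $\tau z$ is at most $-\tau^2/2$, whence $\tau\le b_{k+1}$. By homogeneity,
\begin{equation}\label{eq:b2}
-\ip{Sz_k}{z}\le b_{k+1}Q(z)^{1/2}\qquad\text{whenever }Q(z)<\infty.
\end{equation}
From \eqref{eq:b1} we also get
\begin{equation}\label{eq:b3}
b_{k+1}\le s\|z_k\|\quad(k\ge0),\qquad b_{k+1}\le qb_k\quad(k\ge1).
\end{equation}

To prove {\bf i}, choose $n$ with $s^2q^{n-2}<\theta^n$, and choose sequences along which the upper limit in Lemma~\ref{lm:restart} is attained. Since $\|z_0\|\le1$, \eqref{eq:strong} and \eqref{eq:b3} bound this limit by $sb_{n-1}\le s^2q^{n-2}$. Lemma~\ref{lm:restart} gives the assertion.

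To prove {\bf ii}, we may assume $q>0$. Let $0<q'<q$. By homogeneity, there are a unit vector $z_0$ with $Q(z_0)<\infty$ and a vector $z$ with $Q(z)\le1$ such that $-\ip{Sz_0}{z}\ge q'Q(z_0)^{1/2}$. Apply the construction above to $0$-sequences starting at $x_*+t_jz_0$. Then $b_0\ge1$, and \eqref{eq:b2} gives $b_1\ge q'b_0$. As $S$ is selfadjoint, \eqref{eq:b1} and \eqref{eq:b2} imply
\[
b_k^2=-\ip{Sz_k}{z_{k-1}}\le b_{k+1}b_{k-1},\qquad1\le k<n.
\]
So the $b_k$ are positive and the ratios $b_{k+1}/b_k$ are nondecreasing. Using \eqref{eq:b3}, $P(0,\theta)$ and weak lower semicontinuity of the norm,
\[
(q')^n\le b_n\le s\|z_{n-1}\|\le sC\theta^{n-1}.
\]
Since $n$ is arbitrary, $q'\le\theta$. Letting $q'\uparrow q$ ends the proof.
\end{proof}

\section{Special cases}\label{sec:special}

We first give explicit majorant functions for two standard classes of maps. We then consider polyhedral penalties, for which more can be said.

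\subsection{Convergence results under Lipschitz and Smale conditions}

\begin{corollary}\label{cr:lip}
Let $F$ be twice continuously differentiable on $B(x_*,\delta)\subset\Omega$, let $S$ be as in {\bf a0}, and assume {\bf a1}--{\bf a3}. Whatever the value of $c$, the conclusions of Theorem~\ref{th:main} hold with $\eta=0$ in each of the following cases.
\begin{itemize}
\item[{\bf i)}] For some $L_1,L_2>0$, $\beta\|F''(x)\|\le L_1$ and $\beta\|F''(x)-F''(x_*)\|\le L_2\sigma(x)$ on the ball. Here
\[
f(t)=L_1t^2/2-t,\qquad g(t)=c\beta L_2t/2.
\]
\item[{\bf ii)}] On the ball, $F$ is the sum of its Taylor series at $x_*$, and $\beta\|F^{(n)}(x_*)\|\le n!\,\alpha^{n-1}$ for $n\ge2$, where $0<\alpha\le1/\delta$. Here
\[
f(t)=\frac t{1-\alpha t}-2t,\qquad g(t)=\frac{c\beta\alpha^2t(3-2\alpha t)}{(1-\alpha t)^2}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Take $R=\delta$, and put $u=x-x_*$ and $t=\|u\|$. The left side of \eqref{eq:g} is at most $c\beta^2\|F'(x)-A-F''(x_*)u\|$. In case {\bf i}, integrating $F''$ along the segment gives \eqref{eq:f} and \eqref{eq:g}. In case {\bf ii}, the Taylor series bounds their left sides by
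\[
\sum_{n\ge2}n(\alpha t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t)\qquad\text{and}\qquad c\beta\sum_{n\ge3}n(\alpha t)^{n-1}=g(t)t.
\]
In both cases {\bf h1} and {\bf h2} hold, and {\bf h3} holds because $g_0=0$.
\end{proof}

\subsection{Convergence result for polyhedral penalties}

This class includes the $\ell_1$ norm, discrete anisotropic total variation, and linear constraints.

\begin{theorem}\label{th:poly}
Let $\X=\R^n$, let $J$ be polyhedral, let $F''$ exist and be Lipschitz near $x_*$, and let $S$ be as in {\bf a0}. Suppose that the critical cone $\mathcal K:=\{u:J'(x_*;u)=\ip{v_*}{u}\}$ satisfies $\mathcal K\cap\ker A=\{0\}$. Then Theorem~\ref{th:rate} applies with
\begin{equation}\label{eq:qK}
q=\max\{-\ip{Su}{w}:\ u,w\in\mathcal K,\ \|Au\|\le1,\ \|Aw\|\le1\}.
\end{equation}
Moreover, the sequences generated by \eqref{eq:method} have the following properties.
\begin{itemize}
\item[{\bf i)}] If $q<1$, there is $c_1>0$ such that, for $x_0$ near $x_*$ and $k\ge1$, we have $x_k-x_*\in\mathcal K$ and
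\[
\|A(x_{k+1}-x_*)\|\le q\|A(x_k-x_*)\|+c_1\|A(x_k-x_*)\|^2.
\]
\item[{\bf ii)}] A bound $\sigma(x_{k+1})\le c_2\sigma(x_k)^2$ holds for some $c_2$, all $x_0$ near $x_*$ and all $k\ge1$ if and only if $\ip{Su}{w}\ge0$ for all $u,w\in\mathcal K$.
\item[{\bf iii)}] If $q>1$, there are $\rho>0$ and starting points arbitrarily close to $x_*$ from which every sequence leaves $B(x_*,\rho)$.
\end{itemize}
\end{theorem}
\begin{proof}
Near $0$, the polyhedral function $J_*$ coincides with $J_*'(0;\cdot)$. The latter is lower semicontinuous, nonnegative and positively homogeneous, with zero set $\mathcal K$. It follows that $d^2J$ is the indicator of $\mathcal K$. Also, $\|A\cdot\|^2+J_*'(0;\cdot)$ has a positive infimum on the unit sphere, which gives {\bf a1}. Normalize $\beta=1$. Then $\|u\|\le\|Au\|\le\kappa\|u\|$ on $\mathcal K$, so the supremum in \eqref{eq:q} is attained and \eqref{eq:qK} holds.

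For the majorant functions of Corollary~\ref{cr:lip}{\bf i}, we have $\varepsilon(t)=O(t)$. By Lemma~\ref{lm:step}, a step from $x_*+u$ to $x_*+w$ with small $u$ therefore satisfies
\[
-Su+p=A^*Aw+\zeta,\qquad\zeta\in\partial J_*(w),\qquad\|p\|\le c_1\|u\|^2,\qquad\|w\|+\|\zeta\|=O(\|u\|).
\]
The map $\partial J_*$ takes finitely many values, all closed sets. Those that do not contain $0$ stay at a positive distance from it. So, for small $u$, we have $0\in\partial J_*(w)$ and hence $w\in\mathcal K$. Since $J_*$ vanishes on $\mathcal K$ near $0$, the subgradient inequality gives $\ip{\zeta}{w}=0$ and $\ip{\zeta}{z}\le0$ for $z\in\mathcal K$. Therefore
\begin{equation}\label{eq:cone}
\|Aw\|^2=\ip{-Su+p}{w},\qquad\ip{-Su+p}{z}\le\|Aw\|\|Az\|\quad(z\in\mathcal K).
\end{equation}

The equality in \eqref{eq:cone} and Theorem~\ref{th:rate}{\bf i} prove {\bf i}. The sign condition in {\bf ii} means $q=0$, and then {\bf i} gives the quadratic bound. Conversely, that bound, with Lemma~\ref{lm:step} for the first step, implies $P(0,\theta)$ for all $\theta\in(0,1)$. Then $q=0$ by Theorem~\ref{th:rate}{\bf ii}.

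For {\bf iii}, let $q_1=(1+q)/2$. Take $\rho$ so small that \eqref{eq:cone} holds for $\|u\|<\rho$ and
\[
2c_1\kappa\rho\,q_1/(q_1-1)\le q-q_1.
\]
Let $u_0$ be a small positive multiple of the first vector of a maximizing pair in \eqref{eq:qK}. Suppose that a sequence $x_k=x_*+u_k$ stays in $B(x_*,\rho)$, and put $b_k=\|Au_k\|\le\kappa\rho$. By \eqref{eq:cone}, $b_1/b_0\ge q-c_1b_0$. Using the equality at step $k-1$ and the inequality at step $k$ with $z=u_{k-1}$, we get
\[
b_k^2\le b_{k+1}b_{k-1}+c_1b_kb_{k-1}(b_k+b_{k-1}),\qquad k\ge1.
\]
If $b_0,\dots,b_k$ are positive, dividing and summing gives
\[
b_{k+1}/b_k\ge q-2c_1(b_0+\dots+b_k).
\]
If all earlier ratios are at least $q_1$, the sum is at most $\kappa\rho q_1/(q_1-1)$, so $b_{k+1}/b_k\ge q_1$. By induction $b_k\ge q_1^kb_0\to\infty$, a contradiction.
\end{proof}

\begin{remark}\label{rm:ex}
Take $F(x)=(x,\,1+\frac12\ip{Sx}{x})\in\R^n\times\R$ with $S$ symmetric, a penalty $J\ge0$ with $J(0)=0$, and $x_*=0$. Then $v_*=0$, $\|Au\|=\|u\|$, $c=\beta=\kappa=1$, and {\bf a0} holds with this $S$. Every majorant function has $D^+f'(0)\ge\|S\|$.

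(a) Let $J$ be the indicator of $\R^n_+$, so that $\mathcal K=\R^n_+$. If $S$ has nonnegative entries, then $q=0$. The convergence is at least quadratic, although the left side of \eqref{eq:old} can be arbitrarily large.

(b) With the same $J$ and $n=2$, let
\[
S=\frac34\begin{pmatrix}1&-2\\-2&1\end{pmatrix}.
\]
Then $|\ip{Su}{u}|\le\frac34\|Au\|^2$ on $\mathcal K$. Yet the two coordinate vectors give $q\ge3/2$, so $x_*$ is unstable. Thus the two-sided criterion of Remark~\ref{rm:quad} does not extend to critical cones.

(c) Let $n=1$ and $S=-8$, and let $J$ be the piecewise linear interpolant of $4x^2$ at $0$ and the points $\pm2^j$, $j\in\mathbb Z$. Then $\Psi(u,w)\ge(u^2+w^2)/2$. However, for $x=2^{-j}$ with $j\ge3$,
\[
-F'(x)^*F(x)=7x-32x^3\in[6x,12x]=\partial J(x),
\]
so fixed points of the method accumulate at $x_*$. For general convex penalties, therefore, {\bf a3} cannot be replaced by quadratic growth of $\Psi$.
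\end{remark}

\section{Final remark}

For smooth problems with any convex penalty, the function $\Psi$ decides whether the proximal Gauss-Newton method converges uniformly linearly with a tolerance for small errors. We do not claim that the radius in case {\bf II} of Theorem~\ref{th:main} is the largest possible. Two further questions remain open here: the exact rate when $S$ is not compact or $J$ is not twice epi-differentiable, and sublinear convergence at the threshold $q=1$.

\end{document}
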